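# An Exact Analysis of Abstention against Random Subspace Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-Lipschitz network can turn a small change in its input into a very large change in its features. Balcan, Blum, Sharma and Zhang modeled this by an adversary who moves an $n$-dimensional feature vector arbitrarily far inside a random $k$-dimensional subspace. They showed that abstention is necessary, and that it suffices when the classes form tight, distant clusters. We determine what the best abstaining classifier can achieve. The key fact is that this adversary can simulate any diffusion whose drift has energy slightly below $k$. This yields an attack that reproduces the distribution of the target class and so defeats all classifiers at once. For any target class with a density, we prove a converse up to a logarithmic factor, which is necessary. For smooth class densities $p,q$ of comparable entropy, we find the optimal risk exactly as $n\to\infty$. It equals the optimal risk against a deterministic adversary who may move $x$ to any $z$ with
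$$\|z-x\|\,\|\nabla\log q(z)\|+\log\frac{q(z)}{p(x)}\le k.$$
Under a log-Sobolev inequality, this gives a sharp threshold at $k=W_2(p,q)\sqrt{I(q)}+h(p)-h(q)$, in terms of Wasserstein distance, Fisher information and entropy. In particular, classes with vanishing Bayes error can be indefensible when $k$ is barely larger than $\sqrt n$.

## 1 Introduction

A popular response to adversarial examples is to inspect a network's features and refuse to answer when they look unusual (Lee et al., 2018). Such detectors have repeatedly been broken by attackers who also make the features look ordinary (Carlini and Wagner, 2017). One would like to know when a better detector exists and when none does.

Balcan, Blum, Sharma and Zhang (2023) introduced a model in which this question is precise. Their adversary moves the feature vector in $\mathbb R^n$ by any amount, but only within a random subspace of dimension $k$. They proved that every classifier which never abstains has a vulnerable class. They also proved that a nearest-neighbor rule which abstains beyond distance $\tau$ is robust, provided $\tau$ is much smaller than the distance to other classes.

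These results leave the power of abstention undetermined. The lower bound does not apply to classifiers that abstain, and the upper bound needs very strong separation. For example, take two standard Gaussians whose means are $\log n$ apart. The Bayes error is smaller than any inverse polynomial. Yet in a sample of polynomial size, all distances within and between the classes are about $\sqrt{2n}$, so the nearest-neighbor guarantee says nothing.

We answer the question by identifying what a random direction is worth to the adversary. Imagine steering a Brownian motion from one class to the other, paying $\|v\|^2$ per unit time for a drift $v$. *One random direction buys one unit of this energy.* If the adversary can afford the trip, its output is distributed like real data from the target class, and no detector helps. If it falls sufficiently short, a robust classifier exists. For smooth classes the two statements meet with no loss in the leading constant. In the example above, the transition occurs at $k=\sqrt n\log n$.

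The same model describes *strategic classification* (Kleinberg and Raghavan, 2019) when agents have $k$ ways to alter their features and the designer does not know what these are. Only unqualified agents then wish to manipulate, and the quantity we compute is the smallest achievable weighted sum of false acceptances and false rejections.

### 1.1 Our Contributions

- We give an attack that simulates any diffusion of energy $(1-\epsilon)k$ inside the random subspace (Theorem 3.1). It never queries the classifier, and it is efficient whenever the diffusion can be sampled efficiently. As a consequence, no pair of classes can be defended once $k\gg W_2\sqrt I+1$ (Corollary 3.4).

- We show that such diffusions are the only obstacle. For an arbitrary source class and any target class with a density, they determine the optimal risk up to a logarithmic factor in $k$ (Theorem 4.1).

- Our main result is an asymptotically exact formula for the optimal risk over all classifiers, for smooth classes and every cost of abstention (Theorem 5.1). The classes need not be log-concave or unimodal.

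- We deduce a sharp threshold for log-Sobolev classes (Corollary 5.5). For Gaussians, a classifier learned from $O(n)$ examples attains it (Proposition 5.6).

### 1.2 Related Work

*Subspace attacks and abstention.* The closest work is Balcan et al. (2023), whose model we use. Fawzi et al. (2016) and Dohmatob et al. (2022) study bounded perturbations in random subspaces, for fixed non-abstaining classifiers with regular boundaries. Tramèr (2022) relates detection to classification for norm-bounded attacks.

*Limits on robustness.* Concentration of measure gives impossibility results for norm-bounded adversaries (Shafahi et al., 2019), in some cases through efficient sequential attacks (Etesami et al., 2020). Bhagoji et al. (2019) and Pydi and Jog (2020) express the optimal risk against a deterministic adversary as a transport problem. We use the same duality. Our task is to find the deterministic adversary that is equivalent to the random, unbounded one.

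*Geometry of random subspaces.* Gordon's (1985) inequality is the standard tool for showing that a random subspace misses a set, and our exact defense relies on it. In the other direction, Klartag and Regev (2011) show that random subspaces sample large sets well. Ibiapina et al. (2026) and Karasev et al. (2026) identify the sets of given measure that are hardest to hit with random great hyperspheres and random lines, respectively. Elboim and Klartag (2022) find long line segments in sets of large measure. These results bound a set's behavior through its measure, whereas we optimize the set for a given pair of distributions.

*Diffusions.* The link between drift energy and relative entropy is due to Föllmer (1985). Montanari and Zhou (2024) use stochastic control to describe the empirical coordinate distributions attainable in a random subspace when $k$ is proportional to $n$. We need the law of the whole vector, in total variation. Adding noise and then removing it is a standard use of diffusion models (Meng et al., 2022). The expression in (6) below is the geometric form of the Freidlin–Wentzell action (Heymann and Vanden-Eijnden, 2008).

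## 2 Preliminaries and Threat Model

*Notation.* We write $n$ and $k$ for the dimensions called $n_2$ and $n_3$ by Balcan et al. Let $\gamma_s=N(0,s\,\mathrm{Id})$ and $P_s\phi(x)=\mathbb E\phi(x+\sqrt s\,g)$, where $g\sim\gamma_1$. Let $\mathbb B(0,D)$ be the closed ball of radius $D$. We use $\mathrm{TV}$, $\mathrm{KL}$ and $W_2$ for total variation, relative entropy and quadratic Wasserstein distance. For a distribution $\nu$ with density $q$, let $h(\nu)=-\int q\log q$ and $I(\nu)=\int q\,\|\nabla\log q\|^2$. We use the standard bounds
$$I(\nu*\gamma_s)\le\min\{I(\nu),\,n/s\},\qquad \mathrm{TV}(\nu,\nu*\gamma_s)\le\tfrac12\sqrt{sI(\nu)}.\tag{1}$$
The symbols $O_P$ and $o_P$ denote bounds in probability.

### 2.1 The Threat Model and the Optimal Risk

A test point $X$ is drawn from a *source* class $\mu$ on $\mathbb R^n$. An independent, uniformly random $k$-dimensional subspace $S$ is revealed to the adversary, who may replace $X$ by any point of $X+S$. Let $A$ be the region where the classifier outputs the label of a different, *target* class $\nu$. By inner regularity we may take $A$ to be compact.

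**Definition 1.** The robust error of $A$ is $\mathcal E_k(\mu,A)=\Pr[(X+S)\cap A\ne\emptyset]$. For a fixed cost of abstention $\lambda>0$, the optimal risk is
$$\mathcal R_k(\mu,\nu)=\inf_A\ \big\{\mathcal E_k(\mu,A)+\lambda\,\nu(A^c)\big\}.$$

Always or never outputting the label gives the trivial value $\min\{1,\lambda\}$.

Definition 1 protects one label. Suppose both labels of a balanced binary problem are attacked, and we charge $\lambda$ for each natural point that does not receive its own label. The optimum then lies between $\frac12[\mathcal R_k(\mu,\nu)+\mathcal R_k(\nu,\mu)]$ and $1+\lambda$ times this value. For the upper bound, abstain where the two regions overlap. The mass of the overlap under either class is at most that class's robust error.

We represent $S$ as the range of an $n\times k$ standard Gaussian matrix $G$. If $k\le n/4$, then with probability at least $1-2e^{-n/32}$ (Davidson and Szarek, 2001),
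$$\tfrac14\sqrt n\,\|u\|\le\|Gu\|\le2\sqrt n\,\|u\|\quad\text{for all }u\in\mathbb R^k.\tag{2}$$

### 2.2 Guided Diffusions

**Definition 2.** A *guided diffusion from $\mu$* is a process
$$Z_t=X+B_t+\int_0^tv_\tau\,d\tau,\qquad0\le t\le T,$$
on a filtered probability space. Here $B$ is a standard Brownian motion for the filtration, $v$ is progressively measurable, and $X\sim\mu$ and $T>0$ are known at time zero. Its *energy* is $H=\int_0^T\|v_t\|^2dt$.

We need two classical facts.

**(F1)** (Föllmer, 1985; Lehec, 2013.) Fix $T$ and start at $X=0$. The minimum of $\mathbb EH$ subject to $Z_T\sim\rho$ is $2\,\mathrm{KL}(\rho\,\|\,\gamma_T)$, and it is attained when finite.

**(F2)** (Föllmer, 1985; Haussmann and Pardoux, 1986.) Let $Z\sim\nu$, let $q_t$ be the density of $\nu*\gamma_t$, and suppose $\int_0^TI(\nu*\gamma_t)\,dt<\infty$. Then the reversed process $(Z+B_{T-t})_{t\le T}$ is a Markov guided diffusion with drift $\nabla\log q_{T-t}$.

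## 3 Negative Results despite an Ability to Abstain

We first show that the adversary can reproduce the endpoint of a guided diffusion, up to a very small amount of extra noise.

**Theorem 3.1.** *Consider a guided diffusion from $\mu$ with duration $T\le T_{\max}$ and energy $H$. Let $s>0$, $\epsilon\in(0,1)$ and $\Lambda=\log(2+T_{\max}/s)$. There is a randomized attack mapping $(X,S)$ to a point $Z'\in X+S$ such that*
$$\mathrm{TV}\big(\mathrm{law}(Z'),\ \mathrm{law}(Z_T)*\gamma_s\big)\le\Pr[H>(1-\epsilon)k]+\frac{C\Lambda}{\epsilon^3k},$$
*where $C$ is an absolute constant.*

The basic move produces a Gaussian with a prescribed mean as a linear combination of centered ones.

**Lemma 3.2.** *Let $g_1,g_2,\dots$ be independent standard Gaussian vectors, let $e$ be a unit vector and let $a\ge0$. Draw $\zeta\sim N(0,1)$ independently, and put $r=a+\zeta$ and $b_i=\langle g_i,e\rangle$. Read vectors until $\sum b_i^2>r^2$, and then read one more, for a total of $N$. Choose a unit vector $u\in\mathbb R^N$, depending only on $r$ and $b_1,\dots,b_N$, with $\sum u_ib_i=r$. Then*
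$$\sum_{i\le N}u_ig_i\sim N(ae,\mathrm{Id}),$$
*and the excess $R=\sum_{i\le N}b_i^2-r^2$ satisfies $\mathbb ER\le4$.*

*Proof.* Such a $u$ exists because $N\ge2$ and $|r|\le\|b\|$. The component of the sum along $e$ is $r$. The components of the $g_i$ orthogonal to $e$ are independent of $(r,N,u)$. Hence the rest of the sum is a standard Gaussian in $e^\perp$, independent of $r$.

By Lorden's (1970) inequality, a sum of i.i.d. nonnegative variables $\xi_i$ overshoots any fixed level by at most $\mathbb E\xi_1^2/\mathbb E\xi_1$ in expectation. For $\xi_i=b_i^2$ this is $3$. The extra vector contributes $1$. ∎

Each use of the lemma wastes a few directions, so we cannot afford a fine time discretization. Over a long step, however, the drift depends on noise that has not yet been drawn. We resolve this by applying the drift *one step late*. The steps shrink geometrically, and slowly enough that the delay costs little.

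> **Algorithm 1: Imitate**
>
> 1. Draw the columns $g_1,\dots,g_k$ of $G$ from their conditional law given $S$. Draw $T$ given $X$.
> 2. Let $\theta=1+\epsilon/2$. Working backward from $T+s$, cut $[0,T+s]$ into intervals of lengths $s,s\theta,s\theta^2,\dots$, truncating at $0$. Call the lengths $\delta_1,\dots,\delta_M$ in forward order. Set $v=0$ after time $T$.
> 3. Set $z\leftarrow X$ and $w_0\leftarrow0$.
> 4. For $j=1,\dots,M$:
>    - Apply Lemma 3.2 to the unread vectors with $ae=w_{j-1}/\sqrt{\delta_j}$. Multiply the result by $\sqrt{\delta_j}$ to get $y_j\sim N(w_{j-1},\delta_j\mathrm{Id})$. Set $z\leftarrow z+y_j$.
>    - Declare $\xi_j=y_j-w_{j-1}$ to be the Brownian increment over the $j$th interval.
>    - Draw $(w_j,H_j)$, the integrals of $v$ and $\|v\|^2$ over that interval, from their conditional law given $X,T,\xi_1,\dots,\xi_j$ and the earlier pairs $(w_i,H_i)$.
> 5. Return $z$. If the vectors ran out, return $X$.

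*Proof of Theorem 3.1.* Extend $g_1,\dots,g_k$ to an infinite i.i.d. sequence, so that the algorithm never runs out. Let $N$ be the total number of vectors it reads.

Given the past, $\xi_j$ has law $\gamma_{\delta_j}$, as the Brownian increment does. By induction, $(X,T,(\xi_j,w_j,H_j)_j)$ has the same joint law as in the diffusion. After step $j$,
$$z=X+\sum_{i\le j}\xi_i+\sum_{i<j}w_i.$$
Since $w_M=0$, the final point has law exactly $\mathrm{law}(Z_T)*\gamma_s$. It lies in $X+S$ whenever $N\le k$. It remains to bound $\Pr[N>k]$.

Let $a_j,\zeta_j,R_j$ be the quantities of Lemma 3.2 in step $j$. We have $a_1=0$. By Cauchy–Schwarz and $\delta_{j-1}\le\theta\delta_j$,
$$a_j^2=\|w_{j-1}\|^2/\delta_j\le\theta H_{j-1}.$$
Therefore
$$\Big(\sum_{i\le N}b_i^2\Big)^{1/2}=\Big(\sum_j(a_j+\zeta_j)^2+\sum_jR_j\Big)^{1/2}\le\sqrt{\theta H}+\Big(\sum_j\zeta_j^2\Big)^{1/2}+\Big(\sum_jR_j\Big)^{1/2}.$$
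The direction defining $b_i$ is chosen before $g_i$ is read. So the $b_i$, continued after step $M$ with any fixed direction, are i.i.d. standard normal.

Suppose $N>k$ and $H\le(1-\epsilon)k$. Then $\sqrt{\theta H}\le(1-\epsilon/4)\sqrt k$, so one of
$$\sqrt k-\Big(\sum_{i\le k}b_i^2\Big)^{1/2},\qquad\Big(\sum_j\zeta_j^2\Big)^{1/2},\qquad\Big(\sum_jR_j\Big)^{1/2}$$
is at least $\epsilon\sqrt k/12$. Given $T$, their second moments are at most $2$, $M$ and $4M$. Since $M=O(\Lambda/\epsilon)$, Markov's inequality completes the proof. ∎

Suppose a sampler computes the drift from the Brownian path. The last line of step 4 then amounts to filling in a Brownian bridge and running the sampler on it. The whole attack costs one run of the sampler and $O(nk^2)$ further operations.

### 3.1 A Bound for Arbitrary Classes

To apply the theorem, we need a cheap diffusion between the classes. We take a nearby point of the target class, add noise to it and remove the noise again, closing the gap along the way.

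**Lemma 3.3.** *Let $(X,Z)$ be a coupling of $\mu$ and $\nu$, let $w=Z-X$, and let $\bar v$ be a function of $(X,Z)$. Fix $T>0$ and assume that $\nu$ satisfies the hypothesis of (F2). Let $Y_t=Z+B_t$ for $t\le T/2$, and continue $Y$ by the reversed process in (F2). Then the drift*
$$v_t=\begin{cases}\bar v,&t\le T/2,\\ 2w/T-\bar v+\nabla\log q_{T-t}(Y_t),&t>T/2,\end{cases}$$
*defines a guided diffusion from $\mu$ with $Z_T\sim\nu$.*

*Proof.* Drive it by the same Brownian motion as $Y$. The constant parts of the drift integrate to $w$, so $Z_T=Y_T$. Since $Y_{T/2}\sim\nu*\gamma_{T/2}$, we have $Y_T\sim\nu$. ∎

**Corollary 3.4.** *For all $\mu,\nu$ with $W_2(\mu,\nu)$ and $I(\nu)$ finite, all $k\ge2$ and every region $A$,*
$$\mathcal E_k(\mu,A)\ge\nu(A)-\frac{4W_2(\mu,\nu)\sqrt{I(\nu)}+C\log k}{k}.$$

*Proof.* Write $W$ and $I$ for the two quantities. We may assume $0<W\sqrt I\le k$. Apply Lemma 3.3 to an optimal coupling, with $T=2W/\sqrt I$ and $\bar v=2w/T$. By (1),
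$$\mathbb EH\le2W^2/T+TI/2=2W\sqrt I.$$
Now use Theorem 3.1 with $\epsilon=1/2$ and $s=1/(k^2I)$, so that $\Lambda=O(\log k)$. Markov's inequality and (1) give the claim. ∎

Above this dimension, attacked points receive the target label about as often as true members of the target class do. If the features carry independent Gaussian noise of variance $\sigma^2$, this happens once $k\gg W_2\sqrt n/\sigma+1$, whatever the underlying data.

## 4 Positive Results for Arbitrary Classes

We now show that when no cheap diffusion imitates the target class, a robust classifier exists.

**Definition 3.** The *overlap at energy $E$* is
$$\mathcal O_E(\mu,\nu)=\sup\int\min\{d\,\mathrm{law}(Z_T),\ \lambda\,d\nu\},$$
where the supremum is over guided diffusions from $\mu$ with $H\le E$ almost surely.

We will use the identity
$$\int\min\{d\rho,\lambda\,d\nu\}=\inf_{\phi:\mathbb R^n\to[0,1]}\Big\{\int\phi\,d\rho+\lambda\int(1-\phi)\,d\nu\Big\}.\tag{3}$$

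**Theorem 4.1.** *For each $\epsilon\in(0,1/2)$ there is a constant $C_\epsilon$ with the following property. Suppose $\mu$ and $\nu$ each give mass at least $1-\epsilon$ to $\mathbb B(0,D)$, and $\mathrm{TV}(\nu,\nu*\gamma_s)\le\epsilon$. Let $\Lambda=\log(2+D^2/s)$. If $C_\epsilon\Lambda\le k\le n/4$, then*
$$\mathcal O_{(1-\epsilon)k}-5(1+\lambda)\epsilon\ \le\ \mathcal R_k\ \le\ \mathcal O_{C_\epsilon\Lambda k}+5(1+\lambda)\epsilon.$$

Suitable $D$ and $s$ exist whenever $\nu$ has a density. By (1), we may take $\Lambda=O(\log n)$ when $D$ and $I(\nu)$ are polynomial in $n$.

*Proof. Lower bound.* Fix $A$ and a diffusion with $H\le(1-\epsilon)k$. Let $\phi=\mathbf 1_{\mathbb B(0,D)}P_s\mathbf 1_A$. Then $\int(1-\phi)\,d\nu\le\nu(A^c)+2\epsilon$. Theorem 3.1, applied conditionally on $T\le4D^2$, gives
$$\mathbb E[\phi(Z_T);\,T\le4D^2]\le\mathcal E_k(\mu,A)+\epsilon.$$
Except with probability $2\epsilon$, we have $\|X\|\le D$ and $\|B_T\|\ge\frac34\sqrt{Tn}$. The drift moves the point by at most $\sqrt{Tk}\le\frac12\sqrt{Tn}$. If also $T>4D^2$, it follows that $\|Z_T-X\|>2D$, and so $\phi(Z_T)=0$. Now apply (3).

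*Upper bound.* Let $\mathcal N$ be an $\epsilon\sqrt s/(2\sqrt n)$-net of the ball of radius $8D/\sqrt n$ in $\mathbb R^k$, with $|\mathcal N|\le(1+32D/(\epsilon\sqrt s))^k$. Put $M=\lceil2|\mathcal N|/\epsilon^2\rceil$. Let $Q$ be the law of $(T,b)$, where $T=s+\|u\|^2$ for a uniform $u\in\mathcal N$, and $b\sim\gamma_T$.

Let $\mathcal F$ be the set of probability densities $f(x,T,b)\le M$ with respect to $\mu\otimes Q$ under which $x$ has law $\mu$. Each $f\in\mathcal F$ is realized by a guided diffusion: draw $(X,T)$ from its law under $f$, and use (F1) to produce $b$. The chain rule for relative entropy gives $\mathbb EH\le2\log M$. Switching off the drift when the energy reaches
$$E=2\epsilon^{-1}\log M\le C_\epsilon\Lambda k$$
changes the endpoint with probability at most $\epsilon$. Hence, by (3),
$$\max_{f\in\mathcal F}\ \inf_\phi\Big\{\mathbb E_f\,\phi(x+b)+\lambda\int(1-\phi)\,d\nu\Big\}\le\mathcal O_E+\epsilon.$$
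The payoff is affine in each variable and weak-\* continuous in $f$, and $\mathcal F$ is convex and weak-\* compact. By the minimax theorem (Fan, 1953), a single $\phi$ has payoff at most $\mathcal O_E+2\epsilon$ against every $f$.

One element of $\mathcal F$ draws $M$ independent samples from $Q$ and keeps the one maximizing $\phi(x+b)$. Write its payoff as an average over the level sets of $\phi$. Some level set $A'$ then satisfies
$$\mathbb E\big[1-(1-\alpha(X))^M\big]+\lambda\nu(A'^c)\le\mathcal O_E+2\epsilon,\qquad\text{where }\alpha(x)=Q(x+b\in A').\tag{4}$$
Our classifier uses the region
$$A=\{z\in\mathbb B(0,D):P_s\mathbf 1_{A'}(z)\ge\epsilon\}.$$
Since $\mathbf 1\{P_s\mathbf 1_{A'}<\epsilon\}\le P_s\mathbf 1_{A'^c}+\epsilon$, we have $\nu(A^c)\le\nu(A'^c)+3\epsilon$.

Suppose that $\|x\|\le D$, that (2) holds, and that $x+Gu\in A$. Then $\|u\|\le8D/\sqrt n$. The function $P_s\mathbf 1_{A'}$ is $(2\pi s)^{-1/2}$-Lipschitz, so the nearest $u'\in\mathcal N$ has $P_s\mathbf 1_{A'}(x+Gu')\ge\epsilon/2$. On the other hand,
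$$\mathbb E\sum_{u'\in\mathcal N}P_s\mathbf 1_{A'}(x+Gu')=|\mathcal N|\,\alpha(x).$$
By Markov's inequality, $x+S$ meets $A$ with probability at most
$$\epsilon+\min\{1,\epsilon M\alpha(x)\}\le2\epsilon+1-(1-\alpha(x))^M.$$
Average over $x$, add $\epsilon$ for the event $\|X\|>D$, and use (4). ∎

**Remark 1.** The factor $\Lambda$ is necessary. Fix $n$ and $k\ge2$. Let $\mu$ be the point mass at $0$, and let $\nu$ be a centered Gaussian with variance $\sigma^2\to0$ in the first $k-1$ coordinates and variance $1$ in the others. With probability tending to one, a unit vector $u$ can be chosen to give those coordinates of $Gu$ their required values. So $\mathcal R_k\to\min\{1,\lambda\}$. However, $\nu$ concentrates on a cone of isotropic Gaussian measure $O(\sigma^{(k-1)/2})$. By (F1), reaching this cone with constant probability takes energy $\Omega(k\log(1/\sigma))=\Omega(k\Lambda)$.

## 5 The Exact Optimal Risk for Smooth Classes

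For smooth classes we can close the gap completely. Let $n\to\infty$, with $k=\Omega(\sqrt n)$ and $k=o(n)$. Let $X\sim\mu$ and $Z\sim\nu$ satisfy the following, for a fixed constant $\beta\ge1$.

- **(A1)** The densities are $p=e^{-U}$ and $q=e^{-V}$, where $U,V\in C^2$ have Hessians of operator norm at most $\beta$.
- **(A2)** $\mathbb E\|X\|^2\le\beta n$ and $\mathbb E\|Z\|^2\le\beta n$.
- **(A3)** For some number $\ell=\ell_n$, both $(\ell-U(X))_+$ and $(V(Z)-\ell)_+$ are $O_P(k)$.

The last condition says that the target class is not far more diffuse than the source. Given (A1), it holds if both classes have bounded Poincaré constants and $h(\nu)-h(\mu)\le O(k)$. Appendix A shows that (A1) and (A2) imply
$$\|\nabla U(y)\|+\|\nabla V(y)\|=O(\sqrt n+\|y\|)\quad\text{for all }y.\tag{5}$$

**Definition 4.** The *cost* of moving $x$ to $z$ is
$$c(x,z)=\|z-x\|\,\|\nabla\log q(z)\|+\log\frac{q(z)}{p(x)}.$$
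For compact $A$, let $A^{[E]}=\{x:\ c(x,z)\le E\text{ for some }z\in A\}$. The optimal risk against a deterministic adversary with budget $E$ is
$$\mathcal T_E(\mu,\nu)=\inf_A\ \big\{\mu(A^{[E]})+\lambda\nu(A^c)\big\}.$$

By Strassen's (1965) theorem, $\mathcal T_E$ is also the largest mass of a measure on the closed set $\{c\le E\}$ whose marginals are at most $\mu$ and $\lambda\nu$. (To reduce to equal total masses, add an unmatched dummy point to each side.)

**Theorem 5.1.** *Under (A1)–(A3), for every fixed $\epsilon\in(0,1)$ and $\lambda>0$,*
$$\mathcal T_{(1-\epsilon)k}(\mu,\nu)-o(1)\ \le\ \mathcal R_k(\mu,\nu)\ \le\ \mathcal T_{(1+\epsilon)k}(\mu,\nu)+o(1).$$

The intuition is as follows. A move $Gu$ with $\|u\|^2=t$ adds noise of variance $t$, and the choice of $u$ can steer it by $\sqrt{tk}$. On smooth data the noise has the same effect as a shift by $\frac t2a$, where $a=\nabla U(x)$. So a displacement $w$ is within reach when $\|w-\frac t2a\|^2\le tk$ for some $t$. Optimizing gives
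$$\inf_{t>0}\frac{\|w-\frac t2a\|^2}{t}=\|w\|\|a\|-\langle w,a\rangle,\tag{6}$$
with optimal time $t=2\|w\|/\|a\|$.

Three lemmas, proved in Appendix A, make this precise. The first identifies (6) with the cost $c$.

**Lemma 5.2.** *For each $\delta>0$ there is a constant $C$ such that, for large $n$, there are compact sets $\mathcal X,\mathcal Z\subset\mathbb B(0,C\sqrt n)$ with $\mu(\mathcal X),\nu(\mathcal Z)\ge1-\delta$ and the following properties.*

*(a) On $\mathcal X$ we have $U\ge\ell-Ck$. On $\mathcal Z$ we have $V\le\ell+Ck$ and $\|\nabla V\|\ge\sqrt n/(2C)$.*

*(b) Uniformly over $x\in\mathcal X$ and $z\in\mathcal Z$ for which $w=z-x$ has norm $O(k/\sqrt n)$,*
$$c(x,z)=\|w\|\|a\|-\langle w,a\rangle+o(k),$$
*both for $a=\nabla U(x)$ and for $a=\nabla V(z)$.*

The second limits how far the adversary can steer.

**Lemma 5.3.** *Let $F=\mathrm{dist}(\cdot,A)$ for a nonempty compact $A$. For all $x$ and all $r,\eta>0$, with probability at least $1-3e^{-\eta^2k/2}$,*
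$$\min_{\|u\|=r}F(x+Gu)\ge P_{r^2}F(x)-(1+3\eta)\,r\sqrt k.$$

The third replaces noise by a shift.

**Lemma 5.4.** *Let $F$ be 1-Lipschitz, $0<t\le1/\beta$ and $\theta>0$. Outside a set of $\mu$-measure $4/\theta^2$, every $x\in\mathcal X$ satisfies*
$$\big|P_tF(x)-F\big(x+\tfrac t2\nabla U(x)\big)\big|\le\theta\sqrt t+O(t^{3/2}\sqrt n).$$

*Proof of Theorem 5.1.* Fix $\delta>0$ and take $\mathcal X,\mathcal Z$ from Lemma 5.2. Let $\eta>0$ be a sufficiently small constant. Implicit constants do not depend on $n$. We let $n\to\infty$ and then $\delta\to0$.

*The attack.* Take a measure $\pi$ of mass $\mathcal T_{(1-\epsilon)k}$ on $\{c\le(1-\epsilon)k\}$ with marginals at most $\mu$ and $\lambda\nu$. Restrict it to $\mathcal X\times\mathcal Z$, losing mass at most $(1+\lambda)\delta$. For a pair in its support, put $w=z-x$ and $a=\nabla V(z)$. Then
$$\|w\|\|a\|\le k+V(z)-U(x)\le O(k),\qquad\|a\|=\Theta(\sqrt n).$$
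So $\|w\|=O(k/\sqrt n)$, and Lemma 5.2(b) applies.

Let $T$ be the smallest multiple of $\eta k/n$ exceeding $2\|w\|/\|a\|$, and put $\bar v=w/T-a/2$. For small $\eta$ and large $n$,
$$T\|\bar v\|^2\le\|w\|\|a\|-\langle w,a\rangle+\frac{\eta k}{4n}\|a\|^2\le(1-\epsilon/2)k.\tag{7}$$
The time $T$ takes at most $J=O(1)$ values. Split $\pi$ according to this value, and discard the pieces of mass below $\delta/J$. A remaining piece has mass $m_j$, normalized marginals $\mu_j$ and $\nu_j$, and a constant duration $T=O(k/n)$. Moreover $\nu_j\le O(1)\,\nu$.

Apply Lemma 3.3 to this piece, writing $q_{j,t}$ for the density of $\nu_j*\gamma_t$. The drift equals $\bar v$ in the first half. At time $T-t$ in the second half, it differs from $\bar v$ by
$$\nabla\log\frac{q_{j,t}}{q_t}(Y)+\big[\nabla\log q_t(Y)+\nabla V(Y)\big]+\big[\nabla V(Z)-\nabla V(Y)\big],$$
where $Y=Y_{T-t}\sim\nu_j*\gamma_t$. We bound the three terms in mean square.

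- By the relative de Bruijn identity (Verdú, 2010), the mean square of the first term is $-2\frac{d}{dt}\mathrm{KL}(\nu_j*\gamma_t\,\|\,\nu*\gamma_t)$. Its integral is at most $2\,\mathrm{KL}(\nu_j\|\nu)=O(1)$.
- For $Z^*\sim\nu$, we have $\nabla\log q_t(y)=-\mathbb E[\nabla V(Z^*)\mid Z^*+B_t=y]$. So the second term has mean square at most $\beta^2tn$ under $\nu*\gamma_t$, and therefore $O(tn)$ under $\nu_j*\gamma_t$.
- The third term has mean square at most $\beta^2\,\mathbb E\|Y-Z\|^2\le2\beta^2Tn$.

These bounds also verify the hypothesis of (F2). Their total over time is $O(1+T^2n)=o(k)$. By (7), we get $H\le(1-\epsilon/4)k$ with probability $1-o(1)$.

Theorem 3.1 with $s=n^{-2}$ now gives $\mathcal E_k(\mu_j,A)\ge(\nu_j*\gamma_s)(A)-o(1)$, uniformly in $A$. Since $\sum m_j\mu_j\le\mu$ and $\sum m_j\nu_j\le\lambda\nu$,
$$\mathcal E_k(\mu,A)\ge\sum_jm_j-\lambda(\nu*\gamma_s)(A^c)-o(1).$$
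We have $I(\nu)=O(n)$ by (5), so (1) lets us replace $\nu*\gamma_s$ by $\nu$. Thus $\mathcal R_k\ge\mathcal T_{(1-\epsilon)k}-(2+\lambda)\delta-o(1)$.

*The defense.* Choose $A_0$ within $\delta$ of the infimum defining $\mathcal T_{(1+\epsilon)k}$. Abstain on atypical points by using the region $A=A_0\cap\mathcal Z$. We claim that, outside an event of probability $o(1)$,
$$X\in\mathcal X\ \text{ and }\ (X+S)\cap A\ne\emptyset\quad\Longrightarrow\quad X\in A_0^{[(1+\epsilon)k]}.\tag{8}$$
This gives $\mathcal R_k\le\mathcal T_{(1+\epsilon)k}+(2+\lambda)\delta+o(1)$, as required. We may assume that $A$ is nonempty and that (2) holds. Let $F=\mathrm{dist}(\cdot,A)$.

*Step 1: reduction to Gaussian noise.* Suppose $X=x\in\mathcal X$ and $x+Gu\in A$. By (2), $\|u\|\le8C$. If $\|u\|<1/n$, then $\|Gu\|\le2/\sqrt n$. Lemma 5.2(b) then gives $c(x,x+Gu)=o(k)$, and (8) holds.

Otherwise, consider the geometric grid of radii from $1/n$ to $8C$ with ratio $1+\eta\sqrt{k/n}$. It has $O(\sqrt{n/k}\,\log n)$ points. With probability $1-o(1)$, the conclusion of Lemma 5.3 holds at all of them. Shrinking $u$ to the next grid radius $r$ moves $Gu$ by at most $2\eta r\sqrt k$. Hence, for some grid radius $r$,
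$$P_{r^2}F(x)\le(1+5\eta)\,r\sqrt k.\tag{9}$$

*Step 2: long moves are detected.* Let $\mathcal X_r$ be the set of $x\in\mathcal X$ satisfying (9). We show that $\mu(\mathcal X_r)\le e^{-k}$ when $r^2\ge Mk/n$, for a large constant $M$.

Let $A_r=\{F\le4r\sqrt k\}$, which lies in $\mathbb B(0,2C\sqrt n)$. By (5) and Lemma 5.2(a), we have $V\le\ell+O(k+r\sqrt{kn})$ on $A_r$. Since $e^{-V}$ integrates to one,
$$\mathrm{vol}(A_r)\le\exp\big(\ell+O(k+r\sqrt{kn})\big).$$

Fix $x\in\mathcal X_r$ and let $y=x+rg$. By (9) and Markov's inequality, $y\in A_r$ with probability at least $1/2$. Since $r^2n\to\infty$, we also have
$$\langle y-x,y\rangle=r^2\|g\|^2+r\langle g,x\rangle\ge r^2n/2$$
with probability at least $3/4$. Integrate over $x\in\mathcal X_r$, use $p\le e^{-\ell+Ck}$ there, and exchange the order of integration. This gives
$$\tfrac14\mu(\mathcal X_r)\le e^{-\ell+Ck}\int_{A_r}\Pr\big[\langle rg,y\rangle\ge r^2n/2\big]\,dy\le\exp\Big(O(k+r\sqrt{kn})-\frac{r^2n}{32C^2}\Big).$$
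For large $M$ this is at most $e^{-k}/4$. By a union bound over the grid, we may assume that (9) holds with $t=r^2<Mk/n$.

*Step 3: short moves are affordable for the deterministic adversary.* Apply Lemma 5.4 with $\theta=\eta\sqrt k$ at each remaining grid point. The exceptional sets have total measure $O(\sqrt n\log n/k^{3/2})=o(1)$. Also $t^{3/2}\sqrt n=o(\sqrt{tk})$. So (9) yields a point $z\in A$ such that $w=z-x$ satisfies
$$\big\|w-\tfrac t2\nabla U(x)\big\|\le(1+7\eta)\sqrt{tk}.$$
In particular $\|w\|=O(k/\sqrt n)$. By (6) and Lemma 5.2(b),
$$c(x,z)\le(1+7\eta)^2k+o(k)\le(1+\epsilon)k.$$
This proves (8). ∎

The proof shows what abstention accomplishes. Rejecting atypical points reduces an unbounded adversary to one whose effective moves have length $O(k/\sqrt n)$, and no classifier can reduce it further.

### 5.1 A Sharp Threshold

When $U(X)$, $V(Z)$ and $\|\nabla V(Z)\|$ concentrate, the condition $c\le k$ describes an ordinary $\ell_2$ adversary of radius $(k+h(\nu)-h(\mu))/\sqrt{I(\nu)}$. This leads to an explicit threshold.

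**Corollary 5.5.** *Let $\mu,\nu$ satisfy (A1) and have bounded log-Sobolev constants. Suppose $W=W_2(\mu,\nu)$ satisfies $W\to\infty$ and $W=o(\sqrt n)$. Put*
$$k^*=W\sqrt{I(\nu)}+h(\mu)-h(\nu).$$
*For fixed $\epsilon>0$ and $k=\Theta(W\sqrt n)$,*
$$\mathcal R_k(\mu,\nu)\longrightarrow\begin{cases}0,&\text{if }k\le k^*-\epsilon W\sqrt n,\\ \min\{1,\lambda\},&\text{if }k\ge k^*+\epsilon W\sqrt n.\end{cases}$$

*Proof.* A log-Sobolev inequality implies the Poincaré inequality and Talagrand's inequality $W_2^2(\rho,\mu)=O(\mathrm{KL}(\rho\|\mu))$ (Otto and Villani, 2000). After centering $\mu$, the Poincaré inequality gives (A2), together with
$$U(X)=h(\mu)+O_P(\sqrt n),\qquad V(Z)=h(\nu)+O_P(\sqrt n),\qquad\|\nabla V(Z)\|=\sqrt{I(\nu)}+O_P(1).$$
We have $I(\nu)=\Theta(n)$ by (5) and the Cramér–Rao bound. Gibbs' inequality and (5) give
$$h(\nu)-h(\mu)\le\mathbb EU(Z)-\mathbb EU(X)=O(W\sqrt n).$$
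So (A3) holds and Theorem 5.1 applies. Outside sets of $x$ and of $z$ of arbitrarily small constant measure,
$$c(x,z)-k^*=(\|z-x\|-W)\sqrt{I(\nu)}+O(\|z-x\|+\sqrt n).\tag{10}$$
By Talagrand's inequality, any probability measures $\mu'\le O(1)\mu$ and $\nu'\le O(1)\nu$ satisfy
$$W_2(\mu',\nu')=W+O(1).\tag{11}$$

Take $\eta>0$ small. In the first case, suppose $\mathcal T_{(1+\eta)k}$ stays bounded away from zero along a subsequence. By (10), a constant part of the measure attaining it lies on pairs with $\|z-x\|\le(1-\Omega(1))W$. Its normalized marginals contradict (11).

In the second case, suppose $\mathcal T_{(1-\eta)k}$ stays bounded away from $\min\{1,\lambda\}$. Then for some $A$, both $A$ and the complement of $A^{[(1-\eta)k]}$ have constant mass, under $\nu$ and $\mu$ respectively. By (10), they contain subsets of constant mass at distance at least $(1+\Omega(1))W$. This again contradicts (11). ∎

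For two translates of one such density at distance $\Delta$, the threshold is $\Delta\sqrt I$. The entropy term makes the tighter class the harder one to imitate. For example, let $n^{-1/2}\ll\tau\ll1$. Imitating $\gamma_{1-\tau}$ from $\gamma_1$ takes about $\tau n$ directions, while a single direction suffices for the reverse.

### 5.2 A Simple Example with an Optimal Learned Classifier

For standard Gaussians at distance $\Delta$, the threshold is $\Delta\sqrt n$. A linear classifier with one norm check attains it.

**Proposition 5.6.** *Let $\mu,\nu$ have identity covariance and bounded Poincaré constants. Suppose their means are at distance $\Delta$, where $\Delta\to\infty$ and $\Delta=o(\sqrt n)$. Let $\hat\theta_0,\hat\theta_1$ be the empirical means of $m=\omega(n/\Delta^2)$ examples from each class, and write $\hat\theta_1-\hat\theta_0=\hat\Delta e$ with $\|e\|=1$. Fix $\eta\in(0,1/2)$ and let*
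$$A=\big\{z:\ \|z-\hat\theta_1\|^2\le n+\eta\hat\Delta\sqrt n,\ \ \langle z-\hat\theta_0,e\rangle\ge(1-\eta)\hat\Delta\big\}.$$
*If $k\le(1-2\eta)\Delta\sqrt n$, then $\nu(A)\to1$ and $\mathcal E_k(\mu,A)\to0$ in probability.*

*Proof.* Both means are estimated to within $o_P(\Delta)$. By the Poincaré inequality, a fresh point $x$ from either class has $\|x-\hat\theta_1\|^2=n+o_P(\Delta\sqrt n)$. The value of $\langle x-\hat\theta_0,e\rangle$ is $o_P(\Delta)$ under $\mu$ and $\Delta+o_P(\Delta)$ under $\nu$. Thus $\nu(A)\to1$.

We may take $k=\lfloor(1-2\eta)\Delta\sqrt n\rfloor$. Let $y=X-\hat\theta_1$ and let $\Pi$ be the projection onto $S$. The points of $X+S$ that pass the norm check, if any, form a ball with center $X-\Pi y$ and squared radius
$$n+\eta\hat\Delta\sqrt n-\|y\|^2+\|\Pi y\|^2=(1-\eta+o_P(1))\Delta\sqrt n.$$
Also $\|\Pi e\|^2=(1-2\eta+o_P(1))\Delta/\sqrt n$ and $\langle\Pi y,e\rangle=o_P(\Delta)$. On this ball, therefore,
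$$\langle z-\hat\theta_0,e\rangle\le\Big(\sqrt{(1-\eta)(1-2\eta)}+o_P(1)\Big)\Delta.$$
With probability tending to one, this is below $(1-\eta)\hat\Delta$. ∎

## 6 Discussion and Conclusion

A random $k$-dimensional subspace gives the adversary the power of a diffusion with energy $k$. This determines when abstention works, up to a logarithmic factor in general and exactly for smooth classes. For tight clusters, Balcan et al. showed that it is enough to have $k\ll n$. For smooth, full-dimensional classes at Wasserstein distance $W$, the relevant scale is instead $W\sqrt n$.

Our exact formula concerns one protected label, and it requires $k=o(n)$ and (A3). We do not know the answer when $k$ is proportional to $n$. The optimal classifier also depends on the class densities, and we have shown how to learn it only in the setting of Section 5.2. Finally, the threat model is an idealization. It would be interesting to learn whether transport energy also predicts the failure of detectors on the features of trained networks.

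## A Technical Lemmas for Section 5

For a smooth, compactly supported vector field $\psi$, two integrations by parts give
$$\mathbb E_\mu\big(\langle\psi,\nabla U\rangle-\operatorname{div}\psi\big)^2=\mathbb E_\mu\big[\operatorname{tr}((\nabla\psi)^2)+\psi^\top\nabla^2U\,\psi\big].$$
By a cutoff and Fatou's lemma, every smooth $L$-Lipschitz field satisfies
$$\mathbb E_\mu\big(\langle\psi,\nabla U\rangle-\operatorname{div}\psi\big)^2\le nL^2+\beta\,\mathbb E_\mu\|\psi\|^2.\tag{12}$$
The same holds for $\nu$ and $V$. Constant fields give $\mathbb E_\mu\|\nabla U\|^2\le\beta n$. Hence
$$\|\nabla U(0)\|\le\mathbb E\|\nabla U(X)\|+\beta\,\mathbb E\|X\|=O(\sqrt n),$$
and likewise for $V$. This proves (5).

*Proof of Lemma 5.2.* The main point is that $\nabla U$ and $\nabla V$ nearly agree wherever typical points of the two classes are close.

Let $\kappa=k/n$, $d=\nabla U-\nabla V$ and $\psi=P_\kappa d$. Then $\psi$ is $2\beta$-Lipschitz and $\|\psi-d\|\le2\beta\sqrt{\kappa n}$. Gaussian integration by parts gives
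$$\operatorname{div}\psi(x)=\kappa^{-1/2}\,\mathbb E\langle g,\,d(x+\sqrt\kappa\,g)\rangle,$$
so $\operatorname{div}\psi$ is $2\beta\sqrt{n/\kappa}$-Lipschitz.

Let $\mathcal X$ consist of the points of $\mathbb B(0,C\sqrt n)$ where
$$U\ge\ell-Ck,\qquad U-V\le C,\qquad|\langle\psi,\nabla U\rangle-\operatorname{div}\psi|\le C\sqrt n.$$
Let $\mathcal Z$ consist of the points $z$ of the same ball where
$$V\le\ell+Ck,\qquad V-U\le C,\qquad|\langle\psi,\nabla V\rangle-\operatorname{div}\psi|\le C\sqrt n,\qquad\langle z,\nabla V(z)\rangle\ge n/2.$$
For large $C$ and $n$, both sets have mass at least $1-\delta$. This follows from (A2), (A3), the identities $\mathbb E_\mu e^{U-V}=\mathbb E_\nu e^{V-U}=1$, and (12) applied to $\psi$ and to the field $z\mapsto z$. Part (a) is immediate.

For (b), note that $\|w\|=O(\kappa\sqrt n)$, and that $\psi$, $\nabla U$ and $\nabla V$ are $O(\sqrt n)$ on the ball. Therefore
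$$\begin{aligned}\|d(x)\|^2&=\langle\psi(x),\nabla U(x)-\nabla V(x)\rangle+O(n\sqrt\kappa)\\&=\langle\psi(x),\nabla U(x)\rangle-\langle\psi(z),\nabla V(z)\rangle+O(n\sqrt\kappa)\\&=\operatorname{div}\psi(x)-\operatorname{div}\psi(z)+O(n\sqrt\kappa)\ =\ O(n\sqrt\kappa).\end{aligned}$$
So $\|d\|=o(\sqrt n)$ on the segment from $x$ to $z$, and $U-V$ changes by $o(k)$ along it. Since $U-V\le C$ at $x$ and $U-V\ge-C$ at $z$, we get $U(x)=V(x)+o(k)$. Because $\|w\|^2=o(k)$,
$$V(z)-U(x)=V(z)-V(x)+o(k)=\langle w,\nabla V(z)\rangle+o(k).$$
This proves (b) for $a=\nabla V(z)$. The other case follows from $\|\nabla U(x)-\nabla V(z)\|=o(\sqrt n)$. ∎

*Proof of Lemma 5.3.* We use the following form of Gordon's (1985) inequality. Let $\Phi_{ij}$ and $\Psi_{ij}$ be centered Gaussian processes with $\mathbb E\Phi_{ij}\Phi_{i'j'}\ge\mathbb E\Psi_{ij}\Psi_{i'j'}$, and with equality when $i=i'$. Then, for any constants $c_{ij}$, the variable $\min_i\max_j(\Phi_{ij}+c_{ij})$ stochastically dominates $\min_i\max_j(\Psi_{ij}+c_{ij})$. This extends to compact index sets by approximation.

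Take $i=(u,z)$ with $\|u\|=r$ and $z\in A$, and take $j=y$ with $\|y\|=1$. Set
$$\Phi=\langle y,Gu\rangle+r\zeta,\qquad\Psi=r\langle y,g\rangle+\langle g',u\rangle,\qquad c_{ij}=\langle y,x-z\rangle,$$
where $\zeta\in\mathbb R$, $g\in\mathbb R^n$ and $g'\in\mathbb R^k$ are independent standard Gaussians. The difference of the covariances is $(r^2-\langle u,u'\rangle)(1-\langle y,y'\rangle)$, so the hypotheses hold. Hence
$$\min_{\|u\|=r}F(x+Gu)+r\zeta\quad\text{stochastically dominates}\quad F(x+rg)-r\|g'\|.$$
By Gaussian concentration, each of the events
$$\zeta>\eta\sqrt k,\qquad\|g'\|>(1+\eta)\sqrt k,\qquad F(x+rg)<P_{r^2}F(x)-\eta r\sqrt k$$
has probability at most $e^{-\eta^2k/2}$. The claim follows. ∎

*Proof of Lemma 5.4.* Let $\tilde F(x)=F(x+\frac t2\nabla U(x))$, which is 2-Lipschitz. Consider the Langevin diffusion
$$dY_\tau=-\tfrac12\nabla U(Y_\tau)\,d\tau+dB_\tau,$$
which is reversible for $\mu$. When $Y_0\sim\mu$, the spectral theorem and the bound $1-e^{-a}\le a$ give
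$$\mathbb E\big(\tilde F(Y_t)-\tilde F(Y_0)\big)^2\le t\,\mathbb E_\mu\|\nabla\tilde F\|^2\le4t.$$
So $\big|\mathbb E[\tilde F(Y_t)\mid Y_0=x]-\tilde F(x)\big|\le\theta\sqrt t$ outside a set of measure $4/\theta^2$.

Now start at $x\in\mathcal X$, and let $D=\sup_{\tau\le t}\|Y_\tau-x\|$. Then
$$D\le\sup_{\tau\le t}\|B_\tau\|+\tfrac t2\big(\|\nabla U(x)\|+\beta D\big),$$
so $\mathbb ED=O(\sqrt{tn})$. Finally,
$$\Big\|Y_t+\tfrac t2\nabla U(Y_t)-(x+B_t)\Big\|=\frac12\Big\|\int_0^t\big(\nabla U(Y_t)-\nabla U(Y_\tau)\big)\,d\tau\Big\|\le\beta tD.$$
Hence $\big|\mathbb E[\tilde F(Y_t)\mid Y_0=x]-P_tF(x)\big|=O(t^{3/2}\sqrt n)$. Adding the two bounds completes the proof. ∎
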